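# Relative error regression for censored functional time series beyond mixing: the threshold α = 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relative error regression of a right-censored positive response on a functional covariate, for stationary ergodic data. The strong mixing coefficients $\alpha(k)$ never exceed $1/4$, and it is known that no estimator is consistent for all ergodic sequences. We prove that one strict inequality $\alpha(k)<1/4$, at an unknown lag, is enough. Assume that the response has a finite second inverse moment, and that the censoring is i.i.d., independent, continuous and leaves the response identifiable. Then a single partitioning estimator is almost surely consistent, in an integrated sense, on any separable space. The coefficients need not tend to zero.

The proof rests on a variance inequality for ergodic sequences. After an arbitrarily small fraction of the observations is deleted, the centred partial sums of every square integrable function have second moment $O(n^{1+4\alpha_\infty+\varepsilon})$, where $\alpha_\infty=\lim\alpha(k)$. The exponent is exact for every $\alpha_\infty\in(0,1/4)$. For kernels bounded below on their support and a bounded conditional second inverse moment, we also characterize the deterministic bandwidths $h_n\to0$ that make the kernel estimator weakly consistent over the whole class. For Gaussian curves with polynomially decreasing eigenvalues and the Hilbert norm, there are none.

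**Keywords:** Censored data · Ergodic processes · Functional data analysis · Long memory · Strong mixing coefficients · Universal consistency.

**Mathematics Subject Classification:** Primary 62G20 · Secondary 60G10, 62N02.

## 1. Introduction

Many prediction problems involve curves recorded one after another, so that the sample is both infinite-dimensional and dependent. The nonparametric theory of such data is presented in Ferraty and Vieu (2006). Dependence is usually controlled by a rate of decay of the strong mixing coefficients $\alpha(k)$, as in Masry (2005) and, recently, Matsuoka and Torrent (2026) and Schafgans and Zinde-Walsh (2026).

For a positive response, Park and Stefanski (1998) identified the predictor with the smallest mean squared relative error (MSRE). Demongeot et al. (2016) estimated it from functional covariates. Incomplete responses were treated by Bouhadjera and Ould Saïd (2019) and Boucetta et al. (2023). Our starting point is Fetitah et al. (2021), who obtained a pointwise rate and asymptotic normality for censored functional time series. They assume $\alpha(k)=O(k^{-a})$ with $a>2$, a bound on joint small ball probabilities, and two inequalities that tie the bandwidth to $a$. This raises the question of how much must be assumed about $\alpha(k)$ for the predictor to be learnable at all.

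Something must be assumed. Adams and Nobel (1998) and Nobel (1999) proved that no density, regression or classification procedure is consistent for all stationary ergodic sequences. Results for functional ergodic data, such as Laïb and Louani (2010) and Chaouch and Khardani (2015), add conditions on the conditional laws given the past. Steinwart et al. (2009) need only a law of large numbers, but their tuning then depends on the process, and they use a mixing rate to fix it in advance. For the coefficients of absolute regularity there is a zero–one law: under aperiodicity and ergodicity, one nontrivial coefficient forces convergence to zero (Berbee, 1979). The coefficients $\alpha(k)$ have no such law, and their limit $\alpha_\infty$ can be any number in $[0,1/4]$ (Bradley, 2005).

In this paper we answer the question. Under the moment and censoring conditions of Section 3, one estimator is strongly consistent for all ergodic models with $\alpha_\infty<1/4$. Hence an upper bound on the coefficients permits universally consistent estimation exactly when it improves on the trivial bound at some lag. The reason is that, outside a sparse set of times, $n$ ergodic observations carry the second-order accuracy of at least $n^{1-4\alpha_\infty-\varepsilon}$ independent ones. We show that this exponent is sharp. We also determine when the kernel estimator of Fetitah et al. (2021) is weakly consistent over this class, for a bounded conditional second inverse moment. Consistency is understood in an integrated sense throughout.

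The main step extends the Gaussian inequality $\rho\le\sin(2\pi\alpha)$ of Kolmogorov and Rozanov (1960) to all weakly mixing sequences, at large lags and up to a small weight. It uses the random hyperplanes and the duality familiar from Grothendieck's theorem (Pisier, 2012). It is analogous to the passage from strong ergodicity to a local spectral gap in Boutonnet et al. (2017). We combine it with the argument of Helson and Szegő (1960) and a block recursion in the manner of Ibragimov (1975).

Section 2 defines the model and the estimators. Section 3 states the main results, and Section 4 gives the examples that make them sharp. Proofs are in the Appendix.

## 2. Model

### 2.1 Background

Let $(\mathcal F,d)$ be a separable semi-metric space with its Borel $\sigma$-field. Let $(X_i,Y_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathcal F\times(0,\infty)$, with generic element $(X,Y)$, and let $\mu$ be the law of $X$. If $\mathbb E[Y^{-2}]<\infty$, the MSRE $\mathbb E[(1-f(X)/Y)^2]$ is minimized by
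$$r(x)=\frac{g_1(x)}{g_2(x)},\qquad g_l(x)=\mathbb E[Y^{-l}\mid X=x],\quad l=1,2.$$
The excess MSRE of a predictor $f$ is $\int (f-r)^2g_2\,d\mu$.

The responses are censored by positive variables $C_i$ with survival function $\bar G$. We observe $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbb 1_{\{Y_i\le C_i\}}$ for $1\le i\le n$.

### 2.2 Construction of the estimators

Let $R_n(t)=\#\{i\le n:T_i\ge t\}$. The Kaplan–Meier estimator of $\bar G$ and the associated weights are
$$\bar G_n(t)=\prod_{j:\,T_j\le t,\ \delta_j=0}\Big(1-\frac1{R_n(T_j)}\Big),\qquad W_i=\frac{\delta_i}{\bar G_n(T_i-)}.$$
Given a function $K_n:\mathcal F^2\to[0,1]$, and with $0/0=0$, put
$$\widehat r_n(x)=\frac{\sum_{i=1}^nW_iT_i^{-1}K_n(x,X_i)}{\sum_{i=1}^nW_iT_i^{-2}K_n(x,X_i)}.\tag{1}$$
We consider two choices of $K_n$.

The *kernel estimator* of Fetitah et al. (2021) has $K_n(x,z)=K(d(x,z)/h_n)$. Here $h_n\to0$ is deterministic, and $K$ is measurable with $c_K\mathbb 1_{[0,1]}\le K\le\mathbb 1_{[0,1]}$ for some $c_K>0$.

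For the *partitioning estimator*, fix a dense sequence $e_1,e_2,\dots$ in $\mathcal F$. Assign each point to its nearest neighbour among $e_1,\dots,e_{M_n}$, breaking ties by index. Let $K_n(x,z)=1$ if $x$ and $z$ are assigned to the same point, and $K_n(x,z)=0$ otherwise. We require that $M_n\to\infty$, that $\log M_n=o(\log n)$, and that $M_n$ be constant on each range $2^j\le n<2^{j+1}$. An example is $M_n=1+\lfloor\log_2n\rfloor$. Voronoi rules of this kind were studied for independent data by Györfi and Weiss (2021).

## 3. Assumptions and main results

### 3.1 General context

**Definition 3.1** For a stationary sequence $(Z_i)_{i\in\mathbb Z}$, let $\mathcal A_j^k=\sigma(Z_i:j\le i\le k)$ and
$$\alpha(k)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal A_{-\infty}^0,\ B\in\mathcal A_k^\infty\}.$$
These numbers lie in $[0,1/4]$ and decrease to a limit $\alpha_\infty$. Strong mixing means $\alpha_\infty=0$.

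We call an estimator *strongly* or *weakly consistent* if
$$\int\min(|\widehat r_n-r|,1)\,d\mu\longrightarrow0$$
almost surely or in probability, respectively. We use the following assumptions.

**(H1)** The sequence $(X_i,Y_i)$ is stationary and ergodic, and $\mathbb E[Y^{-2}]<\infty$.

**(H2)** The $C_i$ are i.i.d. and independent of $(X_i,Y_i)_{i\in\mathbb Z}$. The function $\bar G$ is continuous, and $\bar G(Y)>0$ almost surely.

**(H3)** The sequence $(X_i,Y_i)$ satisfies $\alpha(k)<1/4$ for at least one $k\ge1$.

**(H4)** The function $g_2$ is bounded.

Write $\varphi_x(h)=\mu\{z:d(x,z)\le h\}$, and let $k_n(x)=\int K_n(x,z)\mu(dz)$, which is positive $\mu$-almost everywhere. Define
$$Q_n(x,dz)=\frac{K_n(x,z)}{k_n(x)}\mu(dz),\qquad s_n(z)=\int\frac{K_n(x,z)}{k_n(x)}\mu(dx).$$
The number $s_n(z)$ is the total influence of an observation at $z$, and $\int s_n\,d\mu=1$. For the partitioning estimator, $s_n\le1$. For the kernel estimator we need a weak form of the condition of Stone (1977):

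**(S)** The sequence $(s_n)$ is uniformly integrable with respect to $\mu$.

### 3.2 Asymptotic consistency

**Theorem 3.2** Under (H1)–(H3), the partitioning estimator is strongly consistent. If $Y$ is also bounded, its excess MSRE tends to zero almost surely.

The estimator uses neither the lag in (H3) nor the value of the coefficient. Together with the negative result of Nobel (1999), the theorem locates the limit of what is possible.

**Corollary 3.3** Let $\mathcal F\ne\{0\}$ be a separable normed space and let $(a_k)$ be any sequence in $[0,1/4]$. Consider all models that satisfy (H1), (H2) and $\alpha(k)\le a_k$ for every $k$. Some estimator is weakly consistent for all of them if and only if $a_k<1/4$ for at least one $k$.

For the kernel estimator we obtain the following characterization.

**Theorem 3.4** Fix $\mu$, $K$ and $h_n\to0$.

(i) Assume (H1)–(H4) and (S). If $n^{1-\gamma}\varphi_X(h_n)\to\infty$ in probability for some $\gamma>4\alpha_\infty$, the kernel estimator is weakly consistent.

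(ii) The kernel estimator is weakly consistent for every model with covariate law $\mu$ that satisfies (H1)–(H4) if and only if (S) holds and
$$\frac{\log\varphi_X(h_n)}{\log n}\longrightarrow0\quad\text{in probability}.\tag{2}$$

**Remark 3.5** Suppose that $\varphi_x(h)\sim c_xh^\tau$ for almost every $x$, with $\tau>0$ and $0<c_x<\infty$. This covers fractal processes and all densities in finite dimension. Then (S) holds. Indeed, fix $M>2^\tau$. If $\varphi_x(2h_n)\le M\varphi_x(h_n)$ and $d(x,z)\le h_n$, then $\varphi_z(h_n)\le M\varphi_x(h_n)$. Such points $x$ therefore contribute at most $M/c_K$ to $s_n(z)$. The contribution of the other points has integral equal to their $\mu$-measure, which tends to zero. So the condition in (ii) reduces to $h_n=n^{-o(1)}$.

### 3.3 Effective sample size

Both theorems come from the next inequality, which is not specific to regression.

**Theorem 3.6** Let $(Z_i)$ be a stationary ergodic sequence in any measurable space, and let $\gamma>4\alpha_\infty$ and $0<\eta\le1/2$. On a suitable probability space there are variables $\kappa_i\in\{0,1\}$ such that $(Z_i,\kappa_i)$ is stationary, $\mathbb P(\kappa_0=0)\le\eta$, and
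$$\mathbb E\Big[\Big(\sum_{i=1}^n\kappa_i\{f(Z_i)-\nu f\}\Big)^2\Big]\le C\,n^{1+\gamma}\,\mathbb E[f(Z_0)^2]\tag{3}$$
for every $n$ and every square integrable $f$. Here $\nu f=\mathbb E[f(Z_0)\mid\kappa_0=1]$. Neither $(\kappa_i)$ nor the finite constant $C$ depends on $n$ or $f$.

The observations with $\kappa_i=0$ are deleted only in the proofs. The estimator (1) uses the whole sample.

## 4. Examples and sharpness

### 4.1 Gaussian curves with long memory

Fix $0<a<1/4$. For $j\ge1$, let $(\zeta_{ij})_{i\in\mathbb Z}$ be independent centred stationary Gaussian sequences with unit variance and spectral density proportional to $|1-e^{\mathrm it}|^{-4a}$. Let $Z_i$ be the curve with coordinates $(2^{-j}\zeta_{ij})_{j\ge1}$ in an orthonormal basis of $L^2[0,1]$.

**Proposition 4.1** This sequence is ergodic and has $\alpha(k)=a$ for every $k\ge1$. If $\gamma<4a$, then (3) fails for every $C$ and every jointly stationary $(\kappa_i)$ with $\mathbb P(\kappa_0=1)>0$.

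Thus (H3) includes standard long-memory models that are not strongly mixing, and the constant 4 in Theorem 3.6 is exact.

### 4.2 Curves that recur

Call a model *simple* if $X\sim\mu$, the response $Y$ is independent of $X$ and takes only the values 1 and 2, each with positive probability, and $C_i$ is uniform on $[3,4]$. Then no observation is censored, and $r$ is a constant in $(1,2)$.

**Proposition 4.2** For every $\mu$ and $0<\gamma<1$ there is a simple ergodic model with
$$4\alpha(1)\le\rho_\gamma:=\frac{\Gamma((1+\gamma)/2)^2}{\Gamma(\gamma)}<1$$
in which weak consistency of the kernel estimator requires $n^{1-\gamma}\varphi_X(h_n)\to\infty$ in probability.

We have $\rho_\gamma=\gamma B(\frac{1+\gamma}2,\frac{1+\gamma}2)\le\pi\gamma$. So in Theorem 3.4(i) the number $4\alpha_\infty$ is correct within a factor $\pi$.

### 4.3 Influential curves

**Proposition 4.3** (i) If (S) fails, the kernel estimator is not weakly consistent for some simple model that is an absolutely regular, hence strongly mixing, Markov chain.

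(ii) Let $\mu$ be a centred Gaussian law on a Hilbert space, with covariance eigenvalues $\lambda_k\asymp k^{-\tau}$ for some $\tau>1$, and let $d$ be the norm distance. Then (S) fails for every sequence $h_n\to0$.

Part (ii) includes Brownian motion in $L^2[0,1]$. The neighbours of a typical curve lie in a set of vanishing probability, and a dependent sequence can misrepresent that set for a long time. For independent data, local rules are known to fail in infinite dimension for irregular regression functions (Cérou and Guyader, 2006). Here the regression function is constant.

## Conclusions

Under (H1) and (H2), the relative error predictor can be learned as soon as one strong mixing coefficient is below its trivial bound. The limit $\alpha_\infty$ governs the variance exponent in (3) through the sharp formula $1+4\alpha_\infty$. Under (H4), the kernel estimator is weakly consistent over this class exactly when its small ball probabilities decrease subpolynomially and (S) holds.

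We obtain no rate of consistency and no limit law at a prescribed curve. For a fixed $\alpha_\infty\in(0,1/4)$, the best exponent in Theorem 3.4(i) is determined only within a factor $\pi$.

## Appendix

Constants $c$ and $C$ may change from line to line.

### Proof of Theorem 3.6

If $\gamma\ge1$, take $\kappa_i=1$. So assume $4\alpha_\infty<\gamma<1$. We work on the sequence space, with shift $S$. Recall that $S$ is *weakly mixing* if it has no nonconstant eigenfunction or, equivalently, if $S\times S$ is ergodic. We first reduce to this case.

An eigenfunction of $S$ can be approximated in $L^2$ by functions of finitely many coordinates. Shifting the approximations shows that, up to null sets, it is measurable with respect to both $\mathcal A_{-\infty}^{-k}$ and $\mathcal A_k^\infty$, for every $k$. Since $\alpha_\infty<1/4$, the $\sigma$-field generated by the eigenfunctions has no event of probability $1/2$. It therefore has an atom $\Omega_0$. By ergodicity it consists of finitely many atoms $S^{-t}\Omega_0$, $0\le t<p$, which are permuted cyclically.

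Every eigenfunction of $S^p$ is a finite sum of eigenfunctions of $S$. Hence the blocks $Z_i'=(Z_{pi},\dots,Z_{pi+p-1})$ form a weakly mixing sequence under $\mathbb P_0=\mathbb P(\cdot\mid\Omega_0)$. The map $A\mapsto\bigcup_{0\le t<p}S^{-t}(A\cap\Omega_0)$ preserves intersections and turns $\mathbb P_0$-probabilities into $\mathbb P$-probabilities. It extends a past or future time range by less than $p$. So the limiting coefficient of $(Z'_i)$ is at most $\alpha_\infty$.

Suppose the theorem holds for $(Z_i')$, with indicators $\kappa_i'$. Put $\kappa_t=\kappa'_{\lfloor t/p\rfloor}$, and shift $(Z_t,\kappa_t)$ by an independent uniform element of $\{0,\dots,p-1\}$. The resulting pair is stationary, and its first component has the original law. Apply (3) for $(Z'_i)$ to the sum of $f$ over a block. At most $2p$ boundary terms remain, so (3) follows for $(Z_i)$.

The theorem is therefore a consequence of the following lemmas.

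**Lemma A.1** Let $(Z_i)$ be weakly mixing, $\sin(2\pi\alpha_\infty)<\rho<1$ and $\varepsilon>0$. There are an integer $q\ge1$ and a random variable $w\ge0$ with $\|w\|_2\le\varepsilon$ such that
$$2\,\mathbb E[UV]\le\mathbb E[(\rho+w)(U^2+V^2)]\tag{4}$$
for all bounded centred $U$ and $V$ that are measurable with respect to $\mathcal A_{-\infty}^{-q}$ and $\mathcal A_q^\infty$, respectively.

**Lemma A.2** Let $0<\gamma_0<1$ and $0<\rho<\sin(\pi\gamma_0/2)$. Let $x_1,\dots,x_b$ be vectors of norm at most 1 in a real Hilbert space. Suppose that
$$2\langle y,z\rangle\le\rho(\|y\|^2+\|z\|^2)\tag{5}$$
for every $k$, every $y\in\operatorname{span}(x_l:l\le k)$ and every $z\in\operatorname{span}(x_l:l>k)$. Then $\|\sum_lx_l\|^2\le C_0b^{1+\gamma_0}$, where $C_0$ depends only on $\rho$ and $\gamma_0$.

**Lemma A.3** Theorem 3.6 holds when $(Z_i)$ is weakly mixing and $\gamma<1$.

### Proof of Lemma A.1

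Consider bounded centred vectors $U,V$ in a common Euclidean space of any finite dimension, measurable with respect to $\mathcal A_{-\infty}^{-q}$ and $\mathcal A_q^\infty$. Associate with them the quadruple
$$(u,v,c,g)=\big(|U|^2,\ |V|^2,\ \langle U,V\rangle,\ \langle U(\omega),U(\omega')\rangle\big)\in L^2(\mathbb P)^3\times L^2(\mathbb P\otimes\mathbb P).$$
Let $\mathcal C_q$ be the set of these quadruples. Concatenating vectors adds their quadruples, so $\mathcal C_q$ is a convex cone. Both $\mathcal C_{q+1}$ and its image under the shift are contained in $\mathcal C_q$. Thus $\mathcal C=\bigcap_q\overline{\mathcal C_q}$ is closed, convex and stable under the shift. It is also stable under separate rescaling of $U$ and $V$. Its elements satisfy $\mathbb Eg=0$ and $(\mathbb Ec)^2\le\mathbb Eu\,\mathbb Ev$.

We claim that, for some $q$,
$$\mathbb E[2c-\rho(u+v)]\le\varepsilon\|u+v\|_2\quad\text{on }\mathcal C_q.\tag{6}$$
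Otherwise, choose for each $q$ a violating quadruple with $\|u+v\|_2=1$. Its four components have norm at most 1, so a subsequence converges weakly. Closed convex sets are weakly closed. Hence the limit $(u,v,c,g)$ belongs to $\mathcal C$, and it satisfies $\mathbb E[2c-\rho(u+v)]\ge\varepsilon$.

By the mean ergodic theorem for $S$ and $S\times S$, the constant quadruple $(\mathbb Eu,\mathbb Ev,\mathbb Ec,0)$ is in $\mathcal C$. Here $\mathbb Ec>\rho\sqrt{\mathbb Eu\,\mathbb Ev}$, which also forces $\mathbb Eu,\mathbb Ev>0$. After rescaling, $(1,1,\rho',0)\in\mathcal C$ for some $\rho'\in(\rho,1]$.

Fix $q$, and take pairs $(U,V)$ whose quadruples lie in $\mathcal C_q$ and converge to $(1,1,\rho',0)$. For each pair let $\zeta$ be an independent standard Gaussian vector, and put $\sigma=\operatorname{sgn}\langle\zeta,U\rangle$ and $\sigma'=\operatorname{sgn}\langle\zeta,V\rangle$. For fixed nonzero vectors $y,z$,
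$$\mathbb E[\operatorname{sgn}\langle\zeta,y\rangle\operatorname{sgn}\langle\zeta,z\rangle]=\frac2\pi\arcsin\frac{\langle y,z\rangle}{|y||z|}.$$
By bounded convergence, $\mathbb E[\sigma\sigma']\to(2/\pi)\arcsin\rho'$. The same formula, applied to two independent copies of $U$, gives $\mathbb E[(\mathbb E[\sigma\mid\zeta])^2]\to0$. On the other hand, $\operatorname{Cov}(\sigma,\sigma'\mid\zeta)\le4\alpha(2q)$, because $|\sigma|,|\sigma'|\le1$. Therefore
$$\frac2\pi\arcsin\rho'\le4\alpha(2q)\quad\text{for every }q.$$
This gives $\rho'\le\sin(2\pi\alpha_\infty)<\rho$, a contradiction. So (6) holds.

The expression $\mathbb E[2c-(\rho+w)(u+v)]$ is affine on $\mathcal C_q$. It is affine and weakly continuous in $w$ on the weakly compact ball $\|w\|_2\le\varepsilon$. By (6), its minimum over this ball is nonpositive for each quadruple. The minimax theorem of Fan (1953) allows the minimum over $w$ and the supremum over $\mathcal C_q$ to be exchanged. So a single $w$ works for all quadruples. Replacing $w$ by its positive part proves (4). ∎

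### Proof of Lemma A.2

In the complexified space, (5) gives $2|\langle y,z\rangle|\le\rho(\|y\|^2+\|z\|^2)$ on the complex spans. On the unit circle, with normalized Lebesgue measure, put $x(z)=\sum_lz^lx_l$ and $F(z)=\|x(z)\|^2$. Then $\int F\le b$, and we must bound $F(1)$. We may assume $F\not\equiv0$.

Let $p_1,p_2$ be analytic polynomials with $p_1(0)=0$. The $j$th Fourier coefficient of $p_1x$ lies in $\operatorname{span}(x_l:l<j)$, and that of $\overline{p_2}\,x$ lies in $\operatorname{span}(x_l:l\ge j)$. Parseval's identity gives
$$2\Big|\int p_1p_2F\Big|\le\rho\int(|p_1|^2+|p_2|^2)F.$$
Since $F$ is bounded, this extends to $p_1,p_2$ in the Hardy space $H^2$. Every $\phi\in H^1$ with $\phi(0)=0$ factors as $p_1p_2$, with $p_1(0)=0$ and $|p_1|^2=|p_2|^2=|\phi|$ on the circle. Thus $|\int\phi F|\le\rho\int|\phi|F$.

By the Hahn–Banach theorem there is a function $\chi$ with $|\chi|\le\rho$ such that $\int\phi(1-\chi)F=0$ for all such $\phi$. Hence $\Phi=(1-\chi)F$ belongs to $H^\infty$. Its boundary values lie in the convex sector $|\arg z|\le\theta:=\arcsin\rho$. By the Poisson formula its interior values lie there too, and have positive real part.

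Put $p=1/\gamma_0$, so that $p\theta<\pi/2$. Then $\Phi^p\in H^\infty$, and
$$(1-\rho)^p\cos(p\theta)\int F^p\le\operatorname{Re}\int\Phi^p\le|\Phi(0)|^p\le(2b)^p.$$
So $\|F\|_p\le Cb$. Finally, $F$ is a trigonometric polynomial of degree less than $b$. By Bernstein's inequality, $F\ge\|F\|_\infty/2$ on an arc of length $1/b$. Hence
$$F(1)\le2(2\pi b)^{1/p}\|F\|_p\le C_0b^{1+\gamma_0}.\qquad∎$$

### Proof of Lemma A.3

By density it suffices to treat bounded $f$. Write $\|f\|$ for the $L^2$ norm of $f(Z_0)$. Choose $\gamma_0\in(4\alpha_\infty,\gamma)$, and then $\rho$ with $\sin(2\pi\alpha_\infty)<\rho<\sin(\pi\gamma_0/2)$. Choose an integer $b\ge2$ with $72C_0\le b^{\gamma-\gamma_0}$, and set
$$\theta=\frac\rho{2b},\qquad\varepsilon=\frac{\eta\theta}{4(2b+1)}.$$
Take $q$ and $w$ from Lemma A.1, and put $w_t=w\circ S^t$ and $m_j=4qb^j$.

*Step 1: good intervals.* An integer interval $I$ of length $m_j$ is said to have level $j$. If $j\ge1$, it splits into $b$ children of level $j-1$. Let $I^*$ be $I$ extended by $bm_j$ points on each side, and let $\mathcal A_I=\sigma(Z_i:i\in I)$. Call $I$ *good* if
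$$\mathbb E\Big[\frac1{m_j}\sum_{t\in I^*}w_t\ \Big|\ \mathcal A_I\Big]\le\theta,$$
where the versions of these conditional expectations are chosen to commute with shifts.

Let $w_i^*$ be the supremum of the averages of $w_t$ over intervals containing $i$. The $L^2$ maximal ergodic inequality, applied in both directions, gives $\mathbb Ew_i^*\le4\varepsilon$. Let $I_0\subset I_1\subset\cdots$ be any deterministic chain containing $i$, with $I_j$ of level $j$. The $\mathcal A_{I_j}$ form a filtration, so Doob's inequality gives
$$\mathbb P(\text{some }I_j\text{ is not good})\le\mathbb P\Big(\sup_j\mathbb E[w_i^*\mid\mathcal A_{I_j}]>\frac\theta{2b+1}\Big)\le\eta.\tag{7}$$
This single bound covers all levels.

For $i\in I$, let $\kappa_i^I=1$ if $I$ and all its descendants containing $i$ are good, and let $\kappa_i^I=0$ otherwise. For $I$ of level $j$, define
$$n_I=\sum_{i\in I}\kappa_i^I,\qquad c_j=\frac{\mathbb E\sum_{i\in I}\kappa_i^If(Z_i)}{\mathbb En_I},\qquad D_I=\sum_{i\in I}\kappa_i^I\{f(Z_i)-c_j\},\qquad\sigma_j=\|D_I\|_2.$$
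The numbers $c_j$ and $\sigma_j$ do not depend on the position of $I$, and $\mathbb En_I\ge m_j/2$ by (7). The variable $D_I$ is bounded, centred and $\mathcal A_I$-measurable, and it vanishes unless $I$ is good. Also $\sigma_0\le3m_0\|f\|$.

*Step 2: the recursion.* Let $I$ have level $j+1$. List its children in odd positions as $J_1,\dots,J_{b'}$. Put
$$x_l=(D_{J_l},\ \sigma_j\mathbf e_l)\in L^2\oplus\mathbb R^{b'},$$
where $(\mathbf e_l)$ is the standard basis. We check (5) for $y=\sum_{l\le k}a_lx_l$ and $z=\sum_{l>k}a_lx_l$, with $1\le k<b'$. Let $U$ and $V$ be the first components of $y$ and $z$.

The child between $J_k$ and $J_{k+1}$ contains at least $m_j/2$ points $t$ at distance at least $q$ from both. For each such $t$, (4) holds for $U,V$ with $w_t$ in place of $w$. It therefore holds with the average $\bar w$ of these $w_t$. All these points lie in every $J_l^*$. Since $D_{J_l}$ vanishes unless $J_l$ is good, $\mathbb E[\bar wD_{J_l}^2]\le2\theta\sigma_j^2$. By the Cauchy–Schwarz inequality,
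$$2\langle y,z\rangle=2\,\mathbb E[UV]\le\rho\,\mathbb E[U^2+V^2]+2b\theta\sigma_j^2\sum_la_l^2=\rho(\|y\|^2+\|z\|^2).$$

Lemma A.2 now applies to the $x_l$, whose squared norms are $2\sigma_j^2$. The children in even positions are treated in the same way. Hence the sum $\widetilde D$ of $D_J$ over all children $J$ of $I$ satisfies
$$\|\widetilde D\|_2^2\le8C_0b^{1+\gamma_0}\sigma_j^2\le\tfrac19b^{1+\gamma}\sigma_j^2.$$
By construction,
$$D_I=\mathbb 1_{\{I\text{ good}\}}\widetilde D+n_I(c_j-c_{j+1}).$$
Taking expectations gives $m_{j+1}|c_{j+1}-c_j|\le2\|\widetilde D\|_2$, and hence $\sigma_{j+1}\le3\|\widetilde D\|_2\le b^{(1+\gamma)/2}\sigma_j$. Since $\gamma<1$, the differences $c_{j+1}-c_j$ have a geometrically decreasing bound. So $c_j$ has a limit $c_\infty$, and
$$\sigma_j+m_j|c_j-c_\infty|\le Cm_j^{(1+\gamma)/2}\|f\|.\tag{8}$$

*Step 3: a stationary choice of intervals.* Independently of $(Z_i)$, choose nested partitions of $\mathbb Z$ into intervals of lengths $m_0,m_1,\dots$, with the offset of the $j$th partition uniform modulo $m_j$. The law of this grid is shift invariant. Let $\kappa_i=1$ if all grid intervals containing $i$ are good, and let $\kappa_i=0$ otherwise. Then $(Z_i,\kappa_i)$ is stationary, and $\mathbb P(\kappa_0=0)\le\eta$ by (7).

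The origin is uniformly placed in its grid interval $I_j$ of level $j$. So $c_j=\mathbb E[f(Z_0)\mid\kappa_0^{I_j}=1]$. Since $\kappa_0^{I_j}$ decreases to $\kappa_0$, we get $c_\infty=\nu f$.

Now condition on the grid. For a grid interval $I$ of level $j$, the sum $\sum_{i\in I}\kappa_i\{f(Z_i)-\nu f\}$ equals $D_I+n_I(c_j-c_\infty)$ if all ancestors of $I$ are good, and zero otherwise. Its norm is thus bounded by (8). The set $\{1,\dots,n\}$ is a disjoint union of at most $2b$ grid intervals of each level $j$ with $m_j\le n$, together with at most $2m_0$ single points. Summing the geometric series proves (3). ∎

### Proof of Theorem 3.2 and Theorem 3.4(i)

Let $Z_i=(X_i,Y_i,C_i)$. Adjoining an independent i.i.d. sequence preserves ergodicity. It also preserves $\alpha(k)$, as one sees by integrating out the past and future censoring variables separately. For $\psi\ge0$ put
$$L_n\psi(x)=\frac1{nk_n(x)}\sum_{i=1}^nK_n(x,X_i)\psi(Z_i),\quad\text{so that}\quad\int L_n\psi\,d\mu=\frac1n\sum_{i=1}^n\psi(Z_i)s_n(X_i).\tag{9}$$
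Let $\xi_i=\delta_i/\bar G(T_i)$ and $\psi_l(Z_i)=\xi_iY_i^{-l}$. By (H2), $\mathbb E[\psi_l(Z_0)\mid X_0]=g_l(X_0)$. Note also that $g_1\le1+g_2$.

Divide the numerator and denominator of (1) by $nk_n(x)$. Their $L^1(\mu)$ distances from $L_n\psi_1$ and $L_n\psi_2$ are at most
$$E_{n,l}=\frac1n\sum_{i=1}^n|W_i-\xi_i|Y_i^{-l}s_n(X_i),\qquad l=1,2.$$
Call the setting of Theorem 3.2 case (a), and that of Theorem 3.4(i) case (b). Since $g_2>0$, consistency is a consequence of the two lemmas below. If $Y\le y_0$, then $0\le\widehat r_n,r\le y_0$, and the statement on the excess MSRE follows by dominated convergence.

**Lemma A.4** Let $\psi\ge0$ be integrable and $g(x)=\mathbb E[\psi(Z_0)\mid X_0=x]$. In case (a), $\int|L_n\psi-g|\,d\mu\to0$ almost surely. In case (b), it tends to zero in mean if $g$ is bounded.

**Lemma A.5** For $l=1,2$, $E_{n,l}\to0$ almost surely in case (a) and in probability in case (b).

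### Proof of Lemma A.4

Apply (9) to $(\psi-M)^+$. In case (a), the ergodic theorem bounds the upper limit by $\mathbb E(\psi-M)^+$. In case (b), the expectation is $\int g^{(M)}s_n\,d\mu$, where $g^{(M)}\le g$ decreases to zero as $M\to\infty$. By (S), this is small uniformly in $n$. So we may assume $0\le\psi\le1$.

Next we show that $\int|Q_ng-g|\,d\mu\to0$. For the kernel and a bounded Lipschitz $g$, this follows from $h_n\to0$. For the partition, two points of one cell satisfy $d(x,z)\le d_n(x)+d_n(z)$, where $d_n(x)=\min_{j\le M_n}d(x,e_j)\to0$. Both marginals of $\mu(dx)Q_n(x,dz)$ equal $\mu$, so the claim again holds for bounded Lipschitz $g$. In general, approximate $g$ in $L^1(\mu)$ by a Lipschitz function $g'$ with values in $[0,1]$. Then use $\int|Q_n(g-g')|\,d\mu\le\int|g-g'|s_n\,d\mu$ and uniform integrability.

In case (a) choose any $\gamma\in(4\alpha_\infty,1)$, and in case (b) use the given $\gamma$. Take $(\kappa_i)$ from Theorem 3.6. Put $f(Z_i)=K_n(x,X_i)\psi(Z_i)/k_n(x)$. Then $\mathbb Ef=Q_ng(x)\le1$, $\nu f\le2$ and $\mathbb Ef^2\le1/k_n(x)$. Write $L_n\psi(x)-Q_ng(x)=B_n(x)+B_n'(x)$, where
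$$B_n(x)=\frac1n\sum_{i=1}^n\kappa_i\{f(Z_i)-\nu f\},\qquad B_n'(x)=\frac1n\sum_{i=1}^n(1-\kappa_i)\{f(Z_i)-\nu f\}+\nu f-\mathbb Ef.$$
By (3),
$$\mathbb E|B_n(x)|\le\min\big\{3,\ C(n^{1-\gamma}k_n(x))^{-1/2}\big\}.\tag{10}$$
Since $|\nu f-\mathbb Ef|\le\mathbb E[(1-\kappa_0)f(Z_0)]+2\eta$, we also have
$$\int|B_n'|\,d\mu\le\frac1n\sum_{i=1}^n(1-\kappa_i)\{s_n(X_i)+2\}+\mathbb E[(1-\kappa_0)s_n(X_0)]+2\eta.\tag{11}$$

In case (b), $k_n(x)\ge c_K\varphi_x(h_n)$, so the integral of (10) tends to zero. By (S), the expectation of (11) tends to zero with $\eta$, uniformly in $n$. This settles case (b).

In case (a), $\int k_n^{-1}d\mu\le M_n$. So $\Delta_n=\int|B_n|\,d\mu$ satisfies $\mathbb E\Delta_n\le C(M_nn^{\gamma-1})^{1/2}$. For a fixed integer $L$, this bound is summable along the indices $\lceil2^j(1+l/L)\rceil$, with $j\ge0$ and $0\le l<L$. Hence $\Delta_n\to0$ almost surely along these indices. Within a dyadic range the partition is fixed, and $n\Delta_n$ changes by at most 3 at each step. Thus $\limsup\Delta_n\le3/L$ for every $L$, and $\Delta_n\to0$ almost surely.

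Since $s_n\le1$, Birkhoff's theorem for $(\kappa_i)$ shows that the upper limit of (11) has expectation at most $6\eta$. Hence $\mathbb E\limsup\int|L_n\psi-g|\,d\mu\le6\eta$. The left side does not depend on $\eta$, so it is zero. ∎

### Proof of Lemma A.5

Let $t>0$ satisfy $\mathbb P(T_0\ge t)>0$. The Glivenko–Cantelli theorem holds for ergodic sequences, and the product-limit map is continuous where the at-risk probability is bounded below (Gill and Johansen, 1990). Therefore
$$\sup_{u\le t}|\bar G_n(u-)^{-1}-\bar G(u)^{-1}|\to0\quad\text{almost surely}.\tag{12}$$
By (H2), we can make $\mathbb P(Y>t)$ arbitrarily small by increasing $t$ subject to $\mathbb P(T_0\ge t)>0$. If the law of $Y$ has an atom at its right endpoint, we take that endpoint.

By (12), the terms of $E_{n,l}$ with $Y_i\le t$ contribute at most $o(1)\,n^{-1}\sum_iY_i^{-l}s_n(X_i)$. This average is almost surely bounded in case (a) and bounded in mean in case (b). The other terms contribute at most
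$$\frac{t^{-l}}n\sum_{i=1}^n(W_i+\xi_i)\mathbb 1_{\{Y_i>t\}}s_n(X_i).\tag{13}$$

In case (a), the numbers $W_i/n$ are the masses of the Kaplan–Meier estimator of the law of $Y$, so their sum is at most 1. By (12) and the ergodic theorem, $n^{-1}\sum_iW_i\mathbb 1_{\{Y_i\le t\}}\to\mathbb P(Y\le t)$. So the upper limit of (13) is at most $2t^{-l}\mathbb P(Y>t)$.

In case (b), condition on all the pairs $(X_j,Y_j)$. For $u<Y_i$ let $V(u)=\mathbb 1_{\{C_i>u\}}/\bar G_n(u)$, which is bounded by $n$. Suppose that $R$ subjects, including $i$, are at risk. They all have the same censoring hazard. Censoring of $i$ changes $V$ by $-V$, and censoring of any of the other $R-1$ subjects changes it by $V/(R-1)$. The drift is thus zero when $R\ge2$ and nonpositive when $R=1$. So $V$ is a supermartingale, and $W_i=V(Y_i-)$ has conditional mean at most 1. The expectation of (13) is then at most $2t^{-l}\mathbb E[\mathbb 1_{\{Y>t\}}s_n(X)]$. By (S), this can be made small uniformly in $n$. ∎

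### Proof of Corollary 3.3

Sufficiency is Theorem 3.2. If every $a_k$ equals $1/4$, the class contains all ergodic models. Nobel (1999) proved that no classification procedure is weakly consistent for all stationary ergodic sequences $(X_i,B_i)$ in $\mathbb R\times\{0,1\}$.

Given such a sequence, identify $\mathbb R$ with a line in $\mathcal F$, put $Y_i=1+B_i$, and take $C_i$ uniform on $[3,4]$. With $p(x)=\mathbb P(B_0=1\mid X_0=x)$ we have $r=(4-2p)/(4-3p)$. This is strictly increasing in $p$ and equals $6/5$ at $p=1/2$. A weakly consistent estimator would thus give the weakly consistent classifier $\mathbb 1_{\{\widehat r_n>6/5\}}$, which contradicts Nobel's theorem. ∎

### Proof of Theorem 3.4(ii)

Condition (2) says exactly that $n^{1-\gamma}\varphi_X(h_n)\to\infty$ in probability for every $\gamma<1$. Sufficiency therefore follows from part (i). Proposition 4.2 shows that (2) is necessary, and Proposition 4.3(i) shows that (S) is necessary. ∎

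### Proof of Proposition 4.1

Put $\rho=\sin(2\pi a)$, $F(z)=|1-z|^{-4a}$ and $\Phi(z)=\cos(2\pi a)(1-z)^{-4a}$. Then $\Phi\in H^1$ and $|\arg\Phi|\le2\pi a$, which gives $|F-\Phi|\le\rho F$ on the circle. For analytic polynomials with $p_1(0)=0$,
$$\Big|\int p_1p_2F\Big|=\Big|\int p_1p_2(F-\Phi)\Big|\le\rho\int|p_1p_2|F.$$
So linear functions of the past and of the future have correlation at most $\rho$. This holds first within each coordinate, and then jointly by independence.

Take finitely many past and future variables, and standardize them to Gaussian vectors $\zeta_-$ and $\zeta_+$. Their cross-covariance $M=\mathbb E[\zeta_+\zeta_-^\top]$ has norm at most $\rho$. We can therefore realize $\zeta_+$ as $\rho^{-1}M\zeta'$ plus independent noise, where $\zeta'$ is a $\rho$-correlated copy of $\zeta_-$. Borell (1985) proved that, for sets of given Gaussian measures, $\mathbb P(\zeta_-\in A,\zeta'\in B)$ is largest for parallel half-spaces. For half-spaces, the covariance of the two indicators is at most
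$$\int_0^\rho\frac{du}{2\pi\sqrt{1-u^2}}=a.$$
Integrating out the noise, taking complements and approximating general events, we obtain $\alpha(1)\le a$.

The autocorrelation $\varrho(k)$ of each coordinate is positive, decreasing and asymptotic to $ck^{4a-1}$ (Hosking, 1981). In particular, the Gaussian sequence is ergodic. Let $f_j(Z_i)=\zeta_{ij}$. By Bessel's inequality, $\nu f_j\to0$. By the law of large numbers, $J^{-1}\sum_{j\le J}\zeta_{ij}\zeta_{kj}\to\varrho(|i-k|)$ in $L^1$. So the average over $j\le J$ of the left side of (3) converges, as $J\to\infty$, to
$$\sum_{i,k\le n}\mathbb E[\kappa_i\kappa_k]\varrho(|i-k|)\ge\varrho(n)\,n^2\,\mathbb P(\kappa_0=1)^2\ge cn^{1+4a}.$$
Thus (3) fails for $\gamma<4a$. Theorem 3.6 then forces $\alpha_\infty\ge a$, so $\alpha(k)=a$ for all $k\ge1$. ∎

### Proof of Proposition 4.2

We use a Poisson system of null recurrent paths, in the spirit of Rosiński and Samorodnitsky (1996). Consider the gap law
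$$p(k+1)=\frac{\sin\pi\gamma}\pi\int_0^1u^{k-\gamma}(1-u)^\gamma du,\qquad k\ge0.$$
Its tail is
$$R(k)=\sum_{l>k}p(l)=\frac{\Gamma(k+1-\gamma)}{\Gamma(1-\gamma)\,k!}\asymp(1+k)^{-\gamma}.$$
Let $\Lambda$ be the shift-invariant $\sigma$-finite law of the associated renewal set in $\mathbb Z$. For $s,t\ge0$, it gives mass $p(s+t+1)$ to the event that $-s$ and $t+1$ are consecutive points. Given this event, the other gaps are i.i.d. with law $p$. Both marginals of $(s,t)$ equal $R$.

Take a Poisson process of such sets with intensity $\Lambda$. Give each set an independent label with law $\mu$ and an independent uniform priority. If some set contains $i$, let $Y_i=2$ and let $X_i$ be the label of the set of highest priority containing $i$. Otherwise let $Y_i=1$ and draw $X_i$ afresh from $\mu$. The number of sets containing $i$ is Poisson with mean $R(0)=1$. This defines a stationary simple model.

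Put $\beta=(1+\gamma)/2$ and $v(t)=\Gamma(t+\beta)/(\Gamma(\beta)\,t!)$, so that $\sum_tv(t)u^t=(1-u)^{-\beta}$. A beta integral gives
$$\frac{\sum_{t\ge0}p(s+t+1)v(t)}{R(s)v(s)}=\rho_\gamma\,\frac{\Gamma(s+1)^2}{\Gamma(s+\beta)\Gamma(s+2-\beta)}\le\rho_\gamma<1.$$
Both inequalities follow from the strict log-convexity of $\Gamma$. By Schur's test,
$$\Big|\sum_{s,t}p(s+t+1)f(s)g(t)\Big|\le\rho_\gamma\Big(\sum Rf^2\Big)^{1/2}\Big(\sum Rg^2\Big)^{1/2}.$$

In the $L^2$ space of the marked intensity, let $\mathcal H_-$ consist of the functions of the marks and of the part of the set in $(-\infty,0]$. Define $\mathcal H_+$ likewise with $[1,\infty)$. Given $(s,t)$ and the marks, the two parts are independent. The last inequality thus yields $|\langle f,g\rangle|\le\rho_\gamma\|f\|\|g\|$ on $\mathcal H_-\times\mathcal H_+$.

For square integrable functions $U,V$ of a Poisson process, Last and Penrose (2011) give
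$$\operatorname{Cov}(U,V)=\sum_{m\ge1}\frac1{m!}\langle\mathbb ED^mU,\mathbb ED^mV\rangle,$$
where $D^m$ is the iterated difference obtained by adding $m$ points. If $U$ depends only on the marks and past parts, then $\mathbb ED^mU\in\mathcal H_-^{\otimes m}$, and similarly for the future. Between the two tensor powers the correlation bound is $\rho_\gamma^m\le\rho_\gamma$. So arbitrary square integrable functions of the past and of the future have correlation at most $\rho_\gamma$. The independent fresh draws can be integrated out. It follows that $4\alpha(1)\le\rho_\gamma$. The model is ergodic, because an invariant event belongs to both the past and the future.

Finally, count the sets that meet $\{1,\dots,n\}$ and have a label within distance $h_n$ of $x$. Their number is Poisson with mean
$$\varphi_x(h_n)\sum_{t<n}R(t)\le Cn^{1-\gamma}\varphi_x(h_n).$$
If it is zero, then $\widehat r_n(x)\in\{0,1\}$. Therefore
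$$\mathbb E\int\min(|\widehat r_n-r|,1)\,d\mu\ge(r-1)\int\exp\{-Cn^{1-\gamma}\varphi_x(h_n)\}\,\mu(dx),$$
which proves the claim. ∎

### Proof of Proposition 4.3

(i) Let $P$ be the product of $\mu$ and the uniform law on $\{1,2\}$, for which $r=6/5$. Put $\mathcal D_n=\{x:nk_n(x)\ge1\}$. If $\mu(\mathcal D_n)\not\to1$, the estimator already fails for i.i.d. data with law $P$. Indeed, for large $n$ the window at $x\notin\mathcal D_n$ is empty with probability bounded below. So assume $\mu(\mathcal D_n)\to1$.

Since (S) fails, there are $\varepsilon>0$, indices $n_1<n_2<\cdots$ and sets $A_j$ such that $\mu(A_j)\le2^{-j}$ and $\int_{A_j}s_{n_j}d\mu\ge\varepsilon$. After removing a null set, each $x$ lies in finitely many $A_j$. Put $\omega(x,1)=1$ and $\omega(x,2)=\min\{1/n_j:x\in A_j\}$, where an empty minimum equals 1.

Consider the chain that, from a state $z$, is redrawn from the law $\omega\,dP/\int\omega\,dP$ with probability $\omega(z)$, and otherwise stays at $z$. Start it from its invariant law $P$, and note that $\int\omega\,dP\ge1/2$. The times between redraws have finite mean and equal 1 with positive probability. So the chain converges in total variation from every state, and it is absolutely regular. The probability that it visits $A_j\times\{2\}$ at one of the times $1,\dots,n_j$ is at most $2\mu(A_j)$, which tends to zero.

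Let $n=n_j$. In the notation of (9), put
$$N_1=L_n\mathbb 1_{\{Y=1\}},\qquad N_2=L_n\mathbb 1_{\{Y=2,\,X\notin A_j\}}.$$
With probability tending to one, $\widehat r_n=(N_1+N_2/2)/(N_1+N_2/4)$. Weak consistency would therefore imply $N_2/N_1\to1$ in $\mathbb P\otimes\mu$-probability.

A state with $Y=1$ is only reached by a redraw. So $K_n(x,X_i)\mathbb 1_{\{Y_i=1\}}/k_n(x)$ has conditional mean at most 1 given the past. Hence $\mathbb E[N_1(x)^2]\le1+1/(nk_n(x))\le2$ on $\mathcal D_n$. By uniform integrability we would get $\mathbb E\int_{\mathcal D_n}(N_1-N_2)^+d\mu\to0$. But
$$\mathbb E\int_{\mathcal D_n}(N_1-N_2)\,d\mu=\frac12\int_{\mathcal D_n}Q_n(x,A_j)\,\mu(dx)\ge\frac\varepsilon2-o(1),$$
a contradiction.

(ii) For $\theta>0$, let $\mu_{x,\theta}(dz)$ be the probability measure proportional to $e^{-\theta\|x-z\|^2/2}\mu(dz)$, and let $\Pi=\mu(dx)\mu_{x,\theta}(dz)$. Put $t_k=\theta\lambda_k/(1+\theta\lambda_k)$ and $D=\theta^{1/\tau}$. Under $\Pi$, the pairs of coordinates $(x_k,z_k)$ in the eigenbasis are independent, centred and Gaussian, with
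$$\operatorname{Var}(z_k)=\lambda_k\{1-t_k(1-t_k)\},\qquad\theta\operatorname{Var}(x_k-z_k)=t_k(2-t_k).$$
So $\theta\|x-z\|^2$ has mean $m(\theta)=\sum_kt_k(2-t_k)\asymp D$ and variance $O(D)$ as $\theta\to\infty$.

For large $n$, continuity allows us to choose $\theta\ge1$ with $\theta h_n^2=m(\theta)+D^{2/3}$. Then $D\to\infty$. By Chebyshev's inequality, the shell
$$\theta h_n^2-2D^{2/3}\le\theta\|x-z\|^2\le\theta h_n^2$$
has $\mu_{x,\theta}$-probability at least $1/2$ for all $x$ outside a set of $\mu$-measure $o(1)$. For these $x$, bound the density of $\mu$ with respect to $\mu_{x,\theta}$ from above on the ball and from below on the shell. This gives
$$Q_n(x,\cdot)\le2c_K^{-1}e^{D^{2/3}}\mu_{x,\theta}.\tag{14}$$

There is $c>0$ such that $t_k(1-t_k)\ge2c$ for $D\le k\le2D$. Let $A_n$ be the set of $z$ for which the average of $z_k^2/\lambda_k$ over these $k$ is at most $1-c$. The law of large numbers gives $\mu(A_n)\to0$. Chernoff's bound gives $\Pi(z\notin A_n)\le e^{-c'D}$ for some $c'>0$. By (14),
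$$\int_{A_n}s_n\,d\mu=\int Q_n(x,A_n)\,\mu(dx)\longrightarrow1,$$
so (S) fails. ∎
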